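# Clause Order and Query Rounds in Read-Restricted Monotone CNF/DNF Dualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function of $n$ variables that has a read-$k$ monotone CNF and $M$ minterms, and let $N=n+M$. Domingo, Mishra and Pitt computed the DNF of $f$ in time polynomial in $N$ by multiplying the clauses in a carefully chosen order. They also identified $f$ with a long adaptive sequence of membership queries. We determine how much of this sequencing is needed. For fixed $k\ge2$, multiplication can create $M^{\Theta((\log M)^{1/2})}$ intermediate terms in the worst order and $M^{\Theta((\log M)^{1/4})}$ in a random order. It creates only polynomially many when the shortest clauses come first. Identification with polynomially many queries takes $\Theta(\log\log N)$ rounds: a deterministic polynomial-time algorithm attains this bound, and no randomized algorithm does better. All the upper bounds come from one inequality between the clause lengths and the number of minterms.

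**Keywords:** dualization, read-restricted formulas, Berge multiplication, minimal transversals, membership queries, adaptivity

## 1. Introduction

A monotone Boolean function $f$ of $n$ variables has exactly one reduced CNF and one reduced DNF. We study functions whose CNF is *read-$k$*, meaning that no variable occurs in more than $k$ clauses. We write $M$ for the number of terms of the DNF and put $N=n+M$. Logarithms are to base 2.

For fixed $k$, Domingo, Mishra and Pitt (1999) solved two problems in time polynomial in $N$.

*Conversion:* Compute the DNF of $f$ from its CNF.

*Identification:* Compute both forms from membership queries, that is, from values $f(y)$ at points $y$ chosen by the algorithm.

Both solutions depend on doing things in the right sequence. The conversion algorithm refines a procedure called *first-stab*, also known as Berge multiplication, which multiplies in one clause at a time and reduces the DNF after each step. The *peak* of a clause order is the largest number of terms in these reduced DNFs. Domingo et al. motivate their special order with the formula

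$$\bigwedge_{1\le i,j\le h}(x_i\vee y_j).\tag{1}$$

It has two minterms, but an order that starts with the clauses $x_i\vee y_i$ has peak at least $2^h$. However, (1) reads each variable $h$ times, so it does not show that the order matters when $k$ is fixed. Their identification algorithm finds one term or clause at a time. Even if queries may be submitted in parallel *rounds*, its number of rounds grows linearly with $M$.

How much of this sequencing does a read-$k$ formula need? For conversion, the order matters as soon as $k=2$, and we find by how much.

**Theorem 1.** *Let $C$ be a reduced read-$k$ monotone CNF with $M\ge2$ minterms.*

*(a) Every order of nondecreasing clause length has peak at most $M^{24k^2}$.*

*(b) Every order has peak at most $\prod_{c\in C}|c|\le M^{24k^2\sqrt{\log M}}$. For each $k\ge2$ there are such formulas, with $M$ arbitrarily large, for which some order has peak at least $M^{k^2\sqrt{\log M}/50}$.*

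*(c) With probability tending to 1 as $M\to\infty$, a uniformly random order has peak at most $M^{O(k^{5/2}(\log M)^{1/4})}$. There is a sequence of read-2 formulas with $M\to\infty$ for which its peak is at least $M^{(\log M)^{1/4}/16}$ with probability tending to 1.*

For identification, almost none of the sequencing is needed. The learner below is told $n$ and $k$, but not $M$.

**Theorem 2.** *For every integer $B\ge2$, a deterministic algorithm solves the identification problem in at most $2\log_B\log N+5$ rounds, using $N^{O(k^2B^2)}$ time and queries.*

**Theorem 3.** *Let $B\ge2$ be an integer. A randomized learner that asks at most $N^B$ queries in expectation needs $\Omega(\log_B\log N)$ rounds to succeed with probability $2/3$. This holds even for $k=1$ and with unlimited computation. If the learner is told a bound $N^*\ge N$ and may ask $(N^*)^B$ queries, then for fixed $B$ it still needs $\Omega(\log\log N^*/\log\log\log N^*)$ rounds.*

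Thus, in the model of Domingo et al., the number of rounds is $\Theta(\log\log N)$ for every fixed $k$. The saving in rounds is paid for with a larger polynomial number of queries than theirs. We do not close the $\log\log\log N^*$ gap for learners that are given a size bound, and we do not determine the dependence on $k$ in Theorem 1(a) and (c).

### *1.1. Motivation and earlier work*

***Dualization.*** Unrestricted conversion can be done in quasi-polynomial time (Fredman & Khachiyan, 1996). It has no output-polynomial algorithm unless the Exponential Time Hypothesis fails (Kobayashi, Kurita, & Wasa, 2026), which adds to the interest of the tractable cases. Eiter, Gottlob and Makino (2003) obtained polynomial delay for read-$k$ and related classes.

Analyses of multiplication have concentrated on the best order. Takata (2007) gave formulas, of unbounded read, for which every order has superpolynomial peak. Boros, Elbassioni and Makino (2010) found orders that are subexponential in general, and polynomial or quasi-polynomial for several classes. We know of no earlier superpolynomial example of bounded read, and of no tight bounds for arbitrary or random orders on this class.

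***Hypergraphs and databases.*** A reduced read-$k$ CNF is a Sperner hypergraph of maximum degree at most $k$, and its minterms are the minimal transversals. It is well known that a large induced matching in a graph forces many minimal transversals. Yolov (2016) developed the corresponding theory of matching minors for hypergraphs of bounded rank. Our main tool, Lemma 5, also extracts a minor with disjoint edges. It allows unbounded rank and keeps track of the edge sizes.

One consequence concerns keys. Suppose that a relation has $\rho\ge2$ rows and that no attribute lies in more than $k$ minimal keys. The minimal transversals of the keys are difference sets of pairs of rows. By (2) below, at most $24k^2\log\rho$ minimal keys have two or more attributes.

***Computational learning theory.*** Rounds are costly when queries are experiments that can be run side by side. The closest work is that of Balkanski, Hanguir and Wang (2022), who allow a number of queries polynomial in $n$. They learn read-once CNFs in $O(\log n)$ rounds, and read-$k$ CNFs in one round when all clause lengths are within a constant factor. For $k\ge2$ and arbitrary lengths, their budget is insufficient in any number of rounds.

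We borrow two ideas from them: working through the clauses by length, and reading off a clause from a query that falsifies no other. Theorem 3 adapts the layered construction behind their $\Omega(\log\log n)$ lower bound. Their instances have superpolynomially many minterms, so that bound does not itself apply to our budget. Cover-free families, which we also use, are the standard tool for one-round learning (Abasi, Bshouty, & Mazzawi, 2015).

The read restriction on the CNF is essential in Theorem 2. The function $x_1\wedge(x_2\vee(x_3\wedge(x_4\vee\cdots)))$ has $O(n)$ clauses and terms. If its variables are renamed at random, each further pair of variables leaves a fixed query undecided with probability at most $1/2$. A round of polynomially many queries therefore uncovers only $O(\log n)$ more pairs, and $\Omega(n/\log n)$ rounds are needed. See Bshouty (1997) for lower bounds of this kind.

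### *1.2. Overview*

Section 2 fixes notation and states the two published results that we use. Section 3 gives the bad examples, develops the structure of read-$k$ formulas, and proves Theorem 1. Section 4 uses that structure to prove Theorem 2. Theorem 3 is proved in the appendix.

## 2. Preliminaries

### *2.1. Formulas and projections*

***Sets.*** Let $V$ be the set of variables, with $n=|V|\ge2$. We regard clauses and terms as subsets of $V$, and an assignment as the set of variables that it makes true. A reduced CNF $C$ is a family of nonempty clauses, none containing another. For distinct clauses $g$ and $c$ we may therefore fix a *witness*

$$w(g,c)\in g\setminus c.$$

The minterms of $C$ are the minimal sets that meet every clause. We write $\mu=\log M$. Each variable $x$ of a minterm $t$ has a *private clause* $c_x$ with $c_x\cap t=\{x\}$.

If a set $Z$ contains no clause, then some minterm is disjoint from $Z$. Taking $Z=c\setminus\{x\}$ shows that for each $x\in c$ some minterm meets $c$ exactly in $x$. In particular, $|c|\le M$.

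The variable of a one-variable clause occurs nowhere else. Deleting such a clause does not change the number of minterms of any subformula, so *we assume that all clauses have length at least 2*.

***Projections.*** Setting variables to constants cannot increase the number of minterms, since the substitution can be made in the DNF. For $I\subseteq C$, define

$$\mathrm{cl}(I)=\{g\in C: g\subseteq\textstyle\bigcup I\}.$$

This is the formula obtained by setting every variable outside $\bigcup I$ to 1. Hence it has at most $M$ minterms.

***Weights.*** If $x$ occurs in a CNF $K$, let $s_K(x)$ be the length of a shortest clause of $K$ containing $x$. A set $T$ of such variables has *weight* $\mathrm{wt}_K(T)=\sum_{x\in T}\log s_K(x)$.

**Lemma 4.** *At most $2^{W+1.5|K|}$ sets have weight at most $W$.*

**Proof:** We have $\sum_x1/s_K(x)\le\sum_{c\in K}\sum_{x\in c}1/|c|=|K|$. Therefore

$$\sum_T2^{-\mathrm{wt}_K(T)}=\prod_x\bigl(1+1/s_K(x)\bigr)\le e^{|K|}\le2^{1.5|K|}.$$

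Each set of weight at most $W$ contributes at least $2^{-W}$ to the sum. □

These sets are closed under taking subsets, so backtracking lists them in polynomial time per set.

### *2.2. Complexity issues*

The running time of first-stab is at least the peak, and at most a fixed polynomial in the peak and the input length. Theorem 1 thus describes running times as well.

A learner chooses all the queries of a round before it receives any of their answers. Query bounds refer to the total over all rounds. A read-$k$ CNF has at most $kn$ clauses, so $N$ accounts for the size of both outputs.

### *2.3. Two tools*

***Cover-free families.*** A family $\mathcal F$ of subsets of $V$ is *$(u,q)$-cover-free* if, for all disjoint sets $J,Z$ with $|J|\le u$ and $|Z|\le q$, some member contains $J$ and misses $Z$. There is an absolute constant $\gamma$ such that, for $q\ge2u\ge2$, such a family can be built deterministically with size and time at most

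$$\bigl(n\,(q/u)^u\bigr)^\gamma.$$

For $u+q\le n$ this is a weak form of Theorem 1 of Bshouty and Gabizon (2015). Otherwise one can take all sets of size at most $u$.

***Greedy hitting sets.*** Given $j\ge1$ nonempty sets, the greedy algorithm repeatedly chooses an element that lies in the most sets not yet hit. Its output is at most $1+\ln j$ times as large as a smallest hitting set (Johnson, 1974; Lovász, 1975).

## 3. The conversion problem

### *3.1. A bad example of bounded read*

The example has many long clauses, together with short clauses that cannot be satisfied without also satisfying all the long ones but one.

Let $k\ge2$, let $h=\lfloor k/2\rfloor$, and let $b\ge\max\{2,\,2\lceil\log h^2\rceil\}$ be an integer. Take $b$ groups of $h^2$ *long* clauses, and give each long clause $2^{b^2}$ variables of its own.

We next list some pairs $(X,Y)$ of disjoint sets of long clauses, which we call *guards*. Every two groups form a guard. Each group also gives $\lceil\log h^2\rceil$ guards, obtained by numbering its clauses in binary and splitting the group according to one bit. There are at most $b^2$ guards, and any two long clauses are on opposite sides of some guard.

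For each guard $(X,Y)$, add a copy of (1) on new variables; its clauses are the *short* clauses. Insert one of its variables $x_i$ into each clause of $X$ and one of its variables $y_j$ into each clause of $Y$, using each variable at most $h$ times.

The resulting formula is read-$k$. It is reduced, because a long clause has variables of its own and contains at most one variable from each guard.

A minterm $t$ contains all the $x_i$ or all the $y_j$ of each guard. Choose one such side per guard, and let $T\subseteq t$ be the union of these sides. Then $T$ meets every short clause and misses at most one long clause. So $t$ is either $T$, or $T$ together with one variable of that clause. There are at most $2^{b^2}$ choices of $T$, and long clauses have length between $2^{b^2}$ and $2^{2b^2}$. Hence

$$b^2\le\mu\le3b^2.$$

***The lower bound in Theorem 1(b).*** Put the long clauses first. Choosing from each of them one of its own variables gives $2^{h^2b^3}$ minterms of this prefix. Since $h\ge k/3$, we have $h^2b^3\ge k^2\mu^{3/2}/50$. □

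***The lower bound in Theorem 1(c).*** Take $k=2$. There are then $b$ disjoint long clauses, and one short clause for each pair of them. Generate the order by giving the clauses independent uniform arrival times in $[0,1]$. Consider the prefix that has arrived by time $1/(2\sqrt b)$.

By Chebyshev's inequality, with probability tending to 1 the prefix has between $0.4\sqrt b$ and $0.6\sqrt b$ long clauses. Given these, the number of their pairs whose short clause has arrived is binomial with mean at most $0.09\sqrt b$. With probability tending to 1 it is at most $0.15\sqrt b$.

Discard one member of each such pair. This leaves a set $I$ of at least $\sqrt b/4$ long clauses. Setting all variables outside $\bigcup I$ to 1 turns the prefix into $I$. The prefix therefore has at least $2^{b^{5/2}/4}\ge2^{\mu^{5/4}/16}$ minterms. □

### *3.2. The structure of read-k formulas*

For the rest of this section, $C$ is any reduced read-$k$ CNF. In the example, a long clause contributes little to $M$ because it meets many short ones. We show that this is the only way in which the contribution of a clause can be lost.

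Suppose that each clause $g$ selects a variable $a(g)\in g$, possibly at random. Let $d(c)$ be the number of clauses $g\ne c$ with $a(g)\in c$. The *load* of $c$ is the expectation of $d(c)$.

**Lemma 5.** *If every clause in $E\subseteq C$ has load at most $\Delta$, then*

$$\sum_{c\in E}\log|c|\le3k(\Delta+2)\,\mu.$$

**Proof:** Fix a variable $z_c$ in each clause $c$, and let $p=1/(k(\Delta+2))$. Sample each clause of $E$ with probability $p$, independently of the other clauses and of the selections. Call a sampled clause $c$ *clean* if no other sampled clause contains $z_c$ or any of the witnesses

$$w(g,c)\qquad(g\ne c,\ a(g)\in c).$$

Let $S$ be the set of clean clauses.

We claim that $\mathrm{cl}(S)=S$. If $g\subseteq\bigcup S$, then $a(g)\in c$ for some $c\in S$. If $g\ne c$, then $w(g,c)$ lies in $\bigcup S$ but not in $c$. It thus lies in another sampled clause, which is impossible because $c$ is clean. So $g=c$, and the claim holds.

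For $c\in S$, let $c^*$ consist of the variables of $c$ that lie in no other sampled clause. These sets are disjoint, and $z_c\in c^*$. Set the variables outside $\bigcup S$ to 1, and set those variables of $\bigcup S$ that lie in no $c^*$ to 0. By the claim, the remaining clauses are exactly the sets $c^*$. Counting their minterms, and using the concavity of the logarithm on $[1,|c|]$, we obtain

$$\mu\ \ge\ \sum_{c\in S}\log|c^*|\ \ge\ \sum_{c\in S}\frac{|c^*|-1}{|c|-1}\,\log|c|.$$

Now fix $c\in E$ and $v\in c\setminus\{z_c\}$. Given the selections, the event "$c\in S$ and $v\in c^*$" asks that $c$ be sampled and that at most $k(d(c)+2)-1$ specified other clauses not be sampled. By Jensen's inequality, its probability is at least

$$p(1-p)^{k(\Delta+2)-1}=p(1-p)^{1/p-1}\ge p/3.$$

Taking expectations in the previous display gives $\mu\ge(p/3)\sum_{c\in E}\log|c|$. □

We apply the lemma with two different selections. The first shows that a set of long clauses must cover many clauses. Put $A=12k^2\mu$.

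**Lemma 6.** *Let $\ell>0$. If $I\subseteq C$ consists of $i\ge1$ clauses of length at least $2^\ell$, then $i^2\ell\le A\,|\mathrm{cl}(I)|$.*

**Proof:** Work in the formula $\mathrm{cl}(I)$, which has $j\ge i$ clauses and at most $M$ minterms. Fix any deterministic selection. The loads sum to at most $(k-1)j$, so at least half the clauses of $I$ have load at most $\Delta=2(k-1)j/i$. Since $\Delta+2\le2kj/i$, Lemma 5 gives $i\ell/2\le6k^2(j/i)\mu$. □

Taking $I=C$ and $\ell=1$ yields

$$|C|\le A=12k^2\log M.\tag{2}$$

Let $m(\ell)$ be the number of clauses of length at least $2^\ell$. Lemma 6 and (2) give

$$m(\ell)\le A/\sqrt\ell.\tag{3}$$

The second selection shows that minterms have small weight. Call $K\subseteq C$ an *initial segment* if no clause outside $K$ is shorter than a clause in $K$. In particular, $C$ is an initial segment of itself.

**Lemma 7.** *Every minterm $t$ of an initial segment $K$ satisfies $\mathrm{wt}_K(t)\le6k^2\mu$.*

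**Proof:** Let each clause of $K$ select a variable that it shares with $t$. Let every other clause select one of its variables uniformly at random. For each $x\in t$, choose a private clause $c_x\in K$.

A clause of $K$ can select a variable of $c_x$ only by selecting $x$. So $K$ contributes at most $k-1$ to the load of $c_x$. The other clauses contribute

$$\sum_{g\notin K}\frac{|g\cap c_x|}{|g|}\le\frac1{|c_x|}\sum_{g\notin K}|g\cap c_x|\le k-1.$$

The clauses $c_x$ are distinct, and $s_K(x)\le|c_x|$. The result follows from Lemma 5 with $\Delta=2k-2$. □

### *3.3. The three orders*

We now prove the upper bounds of Theorem 1.

***Shortest first.*** Every prefix is an initial segment. By Lemma 7, Lemma 4 and (2), it has at most $2^{6k^2\mu+18k^2\mu}=M^{24k^2}$ minterms. □

***Any order.*** A prefix has at most $\prod_{c\in C}|c|$ minterms, by the distributive law. Let $r\le M$ be the largest clause length. By (3),

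$$\sum_{c\in C}\log|c|=\int_0^{\log r}m(\ell)\,d\ell\le2A\sqrt{\log r}\le24k^2\mu^{3/2}.\qquad\square$$

***A random order.*** Call a set $I$ of $i$ clauses *early* if its members are among the first $ki$ clauses of $\mathrm{cl}(I)$ in the order. A fixed set $I$ is early with probability at most $(ki/|\mathrm{cl}(I)|)^i$.

Let $t$ be a minterm of a prefix $K$, with private clauses $c_x\in K$. Every set $I$ of these private clauses is early. Indeed, $t\cap\bigcup I$ has $|I|$ variables, and each clause of $K\cap\mathrm{cl}(I)$ contains one of them. So $K\cap\mathrm{cl}(I)$ is a prefix of $\mathrm{cl}(I)$ that contains $I$ and has at most $k|I|$ members.

For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le\mu$, put $i=\lceil3\sqrt k\,A\,\ell^{-3/4}\rceil$, and note that $i\ge\mu^{1/4}$. By (3) and Lemma 6, the expected number of early sets of $i$ clauses, all of length at least $2^\ell$, is at most

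$$\left(\frac{eA}{i\sqrt\ell}\right)^i\left(\frac{kA}{i\ell}\right)^i\le(e/9)^i\le3^{-\mu^{1/4}}.$$

With probability at least $1-(1+\log\mu)3^{-\mu^{1/4}}$, there is no such set for any of these $\ell$.

In that event, for every minterm $t$ of every prefix $K$, at most $3\sqrt k\,A\,\ell^{-3/4}$ of the clauses $c_x$ satisfy $\ell\le\log|c_x|<2\ell$. Since $1\le\log|c_x|\le\mu$, summing over $\ell$ gives

$$\mathrm{wt}_K(t)\le\sum_\ell6\sqrt k\,A\,\ell^{1/4}=O(k^{5/2}\mu^{5/4}).$$

Lemma 4 and (2) now bound the number of minterms of $K$ as claimed. This completes the proof of Theorem 1. □

## 4. The identification problem

Lemma 7 tells a learner where to look. Suppose that it knows all clauses shorter than $\sigma$. Every relevant variable that it has not yet seen has weight at least $\log\sigma$, so a minterm contains only $O(k^2\mu/\log\sigma)$ of them. A cover-free family of polynomial size can include that many variables while avoiding a clause of length $\sigma^2$. The learner can therefore square $\sigma$ in a constant number of rounds.

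The difficulty is that $\mu$ is unknown. With too small a guess, the learner may overlook a short clause, and all its later weights may then be wrong. It cannot afford to start over for each guess. We give a test that certifies, without further queries, that no short clause has been overlooked.

### *4.1. The algorithm*

In a first round, query $V$ and all sets $V\setminus\{x\}$. This detects the constant 0 function and finds the one-variable clauses. Set their variables to 1 in all later queries, and restore them in the output. We may now assume that the CNF $C$ of $f$ is as in Section 2.1.

Fix an absolute integer $\alpha\ge3$ such that $5+2\gamma\alpha B\le2^{(\alpha-2)B}$ for all $B\ge2$. The algorithm keeps a guess $\Lambda$ for $\mu$, a length threshold $\sigma$, and a set $K$ of clauses.

**identify**

1. Set $\Lambda\leftarrow\lceil\log n\rceil$, $\sigma\leftarrow2$ and $K\leftarrow\emptyset$.
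2. While $\sigma\le n$, perform the following *phase*.
   - (a) Put $u=\lfloor6k^2\Lambda/\log\sigma\rfloor+k$ and $q=u\sigma^{\alpha B}$. Build a $(u,q)$-cover-free family $\mathcal F$.
   - (b) Let $Q$ consist of the sets $T\cup F$, where $F\in\mathcal F$ and $T$ is a set of variables of $K$ with $\mathrm{wt}_K(T)\le6k^2\Lambda$.
   - (c) In one round, query $y$ and $y\cup\{v\}$ for all $y\in Q$ and $v\in V$. Put $P=\{y\in Q:f(y)=1\}$.
   - (d) For each $y\in Q\setminus P$, put $Z_y=\{v:f(y\cup\{v\})=1\}$. In one round, query all the sets $V\setminus Z_y$. Put $K'=\{Z_y:|Z_y|\le q,\ f(V\setminus Z_y)=0\}$.
   - (e) If **certify** accepts, set $\sigma\leftarrow\sigma^B$ and then $K\leftarrow\{c\in K':|c|<\sigma\}$. Otherwise set $\Lambda\leftarrow B\Lambda$.
3. Output $K$ and its DNF, computed by first-stab with the shortest clauses first.

**certify**

1. Reject if $P=\emptyset$.
2. Run first-stab on $K'$ with the shortest clauses first. Reject as soon as a reduced DNF has more than $2^{24k^2\Lambda}$ terms.
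3. For each minterm $t$ of $K'$, consider the sets $y\setminus t$ with $y\in P$. If they are all nonempty, compute a greedy hitting set for them, and reject if its size is at most $\sigma^B(1+\ln|P|)$.
4. Accept.

### *4.2. Correctness and cost*

The first lemma holds whether or not the guess $\Lambda$ is large enough.

**Lemma 8.** *In every phase, $K'\subseteq C$. If certify accepts, then $K'$ contains every clause shorter than $\sigma^B$.*

**Proof:** The set $Z_y$ is the intersection of the clauses that $y$ misses, so it is contained in a clause. If $f(V\setminus Z_y)=0$, it also contains a clause. As $C$ is reduced, $Z_y$ is then itself a clause.

Suppose that $c\in C\setminus K'$ is shorter than $\sigma^B$, and that certify reaches step 3. Since $c$ contains no clause of $K'$, some minterm $t$ of $K'$ misses $c$. Every $y\in P$ meets $c$, and hence so does $y\setminus t$. These sets thus have a hitting set of size less than $\sigma^B$. The greedy hitting set has size at most $\sigma^B(1+\ln|P|)$, and certify rejects. □

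By induction, *between phases $K$ is exactly the set of clauses shorter than $\sigma$*. In particular, the output is correct.

We next bound the size of $Q$. During a phase we have $\log\sigma\le\log n\le\Lambda$, so

$$6k^2\Lambda\le u\log\sigma\le7k^2\Lambda.\tag{4}$$

Lemma 4, inequality (2) and Section 2.3 give

$$\log|Q|\le6k^2\Lambda+18k^2\mu+2\gamma\alpha B\,u\log\sigma.\tag{5}$$

**Lemma 9.** *If $\Lambda\ge\mu$, then certify accepts.*

**Proof:** We first establish a property of $Q$.

(∗) *Let $t$ be a subset of a minterm of $C$, let $|W|\le k$, and let $Z$ be a set of size at most $q$ that is disjoint from $t\cup W$. Then some $y\in Q$ contains $t\cup W$ and misses $Z$.*

By Lemma 7, $\mathrm{wt}_C(t)\le6k^2\Lambda$. Let $T$ consist of the variables of $t$ that occur in $K$. The functions $s_K$ and $s_C$ agree on $T$, so $T$ is one of the sets used in step (b). Each variable of $t\setminus T$ has weight at least $\log\sigma$, and hence $|(t\setminus T)\cup W|\le u$. Some $F\in\mathcal F$ therefore contains $(t\setminus T)\cup W$ and misses $Z$. The set $y=T\cup F$ proves (∗).

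Taking $t$ to be a minterm and $W=Z=\emptyset$ shows that $P\ne\emptyset$. So step 1 does not reject.

Next let $c$ be a clause with $|c|\le q$. Choose $x\in c$ and a minterm $t$ with $t\cap c=\{x\}$. Let $W$ consist of the witnesses $w(g,c)$ for the other clauses $g$ that contain $x$. (In the terminology of Domingo et al., $W$ is a blocking set for $x$ in $C\setminus\{c\}$.) The set $(t\setminus\{x\})\cup W$ misses $c$ and meets every other clause. By (∗), so does some $y\in Q$, and for this $y$ we have $Z_y=c$.

Thus $K'$ consists of all clauses of length at most $q$. It is an initial segment of $C$, so by Theorem 1(a) step 2 does not reject.

Finally, (4), (5) and $\mu\le\Lambda$ give $1+\ln|P|\le(5+2\gamma\alpha B)\,u\log\sigma$. By the choice of $\alpha$,

$$\sigma^B(1+\ln|P|)\le\sigma^B\cdot\sigma^{(\alpha-2)B}\cdot u\sigma\le q.$$

Suppose that step 3 rejects at a minterm $t$ of $K'$. The greedy set $Z$ then has size at most $q$, misses $t$, and meets every member of $P$. Every clause of length at most $q$ meets $t$, so $Z$ contains no clause. Some minterm of $C$ therefore misses $Z$. By (∗), this minterm is contained in some $y\in Q$ that misses $Z$. But then $y\in P$, a contradiction. □

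**Proof of Theorem 2:** An accepting phase multiplies $\log\sigma$ by $B$, so there are at most $1+\log_B\log n$ such phases. A rejecting phase multiplies $\Lambda$ by $B$, and by Lemma 9 it occurs only when $\Lambda<\mu$. There are thus at most $1+\log_B(\log N/\log n)$ rejecting phases. The total is at most $2+\log_B\log N$. Each phase takes two rounds, and there is one preliminary round.

Lemma 9 also shows that $\Lambda\le B\log N$ throughout. By (4) and (5), $|Q|\le N^{O(k^2B^2)}$, and the same bound covers the construction of $\mathcal F$. The rest of a phase takes time polynomial in $n$, $|Q|$, $|\mathcal F|$, $M^{k^2}$ and $2^{k^2\Lambda}$. The final conversion is covered by Theorem 1(a). □

## Appendix

**Proof of Theorem 3:** Fix a learner and an integer $R\ge1$. We find a read-once CNF on which the learner has probability less than $2/3$ of halting correctly within $R$ rounds. The target satisfies $\log\log N=O(R\log B)$. In the version with a given bound, it satisfies $\log\log N^*=O(R\log(BR))$. Its size tends to infinity with $R$, so both claims follow.

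***The targets.*** If no bound is given, put $G=1$ and $D=8B$. If a bound is given, put $G=4B(R+2)$ and $D=1$. In both cases define

$$H=(G+2)D,\qquad\ell=\lceil2(R+2)\log H\rceil,\qquad s_i=2^{(G+2)^{i-1}\ell}.$$

Let $n=s_{R+2}$ and $\lambda=\log n$. In the second case the bound is $N^*=2^{(R+2)\lambda}$. Since $2^{\ell/2}$ is at least $H^{R+2}$ and at least $\ell$, we have

$$s_1\ \ge\ H^{R+2}\ell\ =\ HD^{R+1}\lambda\ \ge\ \lambda\sum_{i=0}^{R+1}D^i.\tag{6}$$

For $1\le i\le R+1$, *level $i$* consists of $m_i=D^i\lambda/\log s_i$ clauses of length $s_i$; note that $m_i$ is an integer. By (6), the levels have total length at most $s_1s_{R+1}\le n$. Fill their positions with distinct variables chosen uniformly at random.

Let $f_j$ be the conjunction of the first $j$ levels, with $f_0=1$. It has $2^{\lambda(D+\cdots+D^j)}$ minterms. By (6), every $f_j$ satisfies $\log\log N\le\ell$. In the second case, moreover, $N\le N^*$ and $\log\log N^*\le\ell$. These are the required size bounds.

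Put $E_i=GD^i\lambda$. The expected number of queries on target $f_{i-1}$ is at most $2^{E_i/4}$. In the first case this is because $f_{i-1}$ has $\log N\le2D^{i-1}\lambda$. In the second it is because $B\log N^*=G\lambda/4$.

***Each level hides the later ones.*** Let $1\le i\le R$. Fix the levels before $i$ and a query $y$. We claim that

$$\Pr[f_i(y)\ne f_{R+1}(y)]\le2^{-E_i}.\tag{7}$$

The event requires $y$ to meet every clause of level $i$ and to miss some later clause. Let $p$ be the fraction of the still unplaced variables that belong to $y$.

Suppose first that $p\le s_i^{-(G+1)}$. Any $m_i$ specified positions are all filled from $y$ with probability at most $p^{m_i}$. So $y$ meets every clause of level $i$ with probability at most $(s_ip)^{m_i}\le2^{-E_i}$.

Otherwise $ps_{i+1}>s_i$. Then $y$ misses some later clause with probability at most $n(1-p)^{s_{i+1}}\le ne^{-s_i}$, which is at most $2^{-E_i}$ by (6). This proves (7).

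***The simulation.*** Run the learner for up to $R$ rounds, answering round $i$ according to $f_i$. Stop with an *overflow* if round $i$ has more than $2^{E_i/2}$ queries. Say that an answered round $i$ *errs* if it contains a query $y$ with $f_i(y)\ne f_{R+1}(y)$.

The queries of round $i$ depend only on the learner's coins and on the levels before $i$. By (7), round $i$ errs with probability at most $2^{-E_i/2}$.

Suppose that round $i$ overflows and no earlier round errs. Since $f_0\ge f_1\ge\cdots\ge f_{R+1}$, all the earlier answers agree with $f_{i-1}$. With the same coins, the learner therefore asks more than $2^{E_i/2}$ queries on target $f_{i-1}$. By Markov's inequality, this has probability at most $2^{-E_i/4}$.

The probability of any error or overflow is thus at most $2R\cdot2^{-\lambda/4}<1/3$. When there is none, the first $R$ rounds on targets $f_R$ and $f_{R+1}$ are identical. These functions differ, so the learner then halts correctly within $R$ rounds on at most one of them. Its two success probabilities sum to less than $4/3$. For some placement of the variables, one of them is less than $2/3$. □
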